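# Worst-Case Optimality of Polynomial Policies Among Instance-Independent Decision Rules for Multistage Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many functional forms have been proposed for the policies of multistage robust linear problems. We determine which one performs best in the worst case, for a given growth exponent of the formulation size, among all semidefinite formulations whose features do not depend on the instance. The disturbances are additive and range over a product set, and the class of instances is closed under insertion of idle periods. Performance is the fraction of the uncertainty that can be absorbed at the optimal cost. For horizon $T$, no formulation of size $o(T^{k+1}/\log^{k+2}T)$ exceeds the performance that sum-of-squares polynomial policies approach at size $O(T^k)$. The same holds, without the logarithm, for the number of basis functions when constraints are enforced exactly. For box uncertainty we also give a comparison on each fixed instance with $M$ constraints. On a slightly smaller box, polynomial policies of degree nearly linear in $\log(NM)$ match any formulation of size $N$, for most choices of the signs of its inputs.**

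***Index Terms*—Constrained control, decision rules, extended formulations, robust optimization, semidefinite programming, sums-of-squares.**

## I. Introduction

Multistage decision problems under uncertainty are often made tractable by fixing a functional form for the policy and optimizing its coefficients. The choice of this form governs both the size of the computation and the quality of the solution.

We study this choice for linear systems

$$x_{t+1}=A_tx_t+B_tu_t+c_t+\rho D_tw_t,\qquad t=1,\dots,T \tag{1}$$

with a known initial state. The control $u_t$ may depend on $w_1,\dots,w_{t-1}$. States and controls must satisfy linear inequalities, and the objective is the worst-case sum of convex piecewise affine stage costs. The parameter $\rho\ge0$ is the *uncertainty level*, and the problem of interest has $\rho=1$. Each disturbance ranges freely over a compact set

$$\mathcal W=\{w\in\mathbb R^q:\ g_j(w)\ge0,\ j\in\mathcal J\} \tag{2}$$

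given by finitely many polynomials. We assume throughout that $0$ is interior to $\operatorname{conv}\mathcal W$. We also make the usual Archimedean assumption: for some $R$, $R-\|w\|^2=\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares (SOS).

Affine policies [1], [2] are the standard choice. They are optimal for certain scalar systems [3], but can be far from optimal in general [4]. Richer proposals include segregated and lifted rules [5], [6], arbitrary nonlinear basis functions [7], multipolar rules [8], copositive formulations [9], rules of bounded memory [10], and piecewise affine rules [11].

Bertsimas, Iancu and Parrilo [12] pointed out that there was no principled way to select a functional form, or to exchange computation for performance. They proposed a hierarchy of polynomial policies, each computed by one semidefinite program (SDP). For intersections of ellipsoids, they showed that it dominates two earlier methods. This leaves open whether another functional form could offer a better exchange. The limitations known to us concern particular families, such as affine [4] or piecewise static [13] policies.

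The closest earlier results come from combinatorial optimization. Building on [14], Lee, Raghavendra and Steurer [15] proved that, for constraint satisfaction problems, SDP relaxations of polynomial size are no stronger in the worst case than SOS relaxations of constant degree. Their theorem compares an SOS relaxation of size about $T^k$ with competitors of size about $T^{k/2}$. Exponential lower bounds were obtained recently by Kothari and Lin [16], whose lifting theorem, like ours, involves a noise operator, and in [17], [18]. These results concern certificates for a given nonnegative function. In a multistage problem, each competitor chooses its own policy, and hence its own functions to certify. These functions must be simplified together, while preserving the dynamics, nonanticipativity and exact feasibility.

Our contributions are as follows.

- We determine the optimal trade-off between size and worst-case performance among instance-independent semidefinite formulations, on every class of instances closed under idle periods (Theorem 1). For each real $a\ge1$, the best guarantee available at size $O(T^a)$ is that of polynomial policies at size $O(T^{\lfloor a\rfloor})$. The competing features may be arbitrary functions. No strict feasibility or complete recourse is assumed.
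- The comparison loses nothing in the exponent. To our knowledge this is new even for static problems, where it closes the gap between the exponents in [15, Theorem 1.8] (Corollary 2).
- On the same classes, polynomials remain optimal when constraints are enforced exactly and size means the number of basis functions (Theorem 3).
- For box uncertainty, we prove a comparison on every fixed instance, without idle periods (Theorem 4). It holds for most reflections of the competing features and at a slightly reduced uncertainty level. The degree it requires is nearly the best possible.

Section II defines the formulations being compared. Section III proves the main result, and Section IV treats exact enforcement and fixed instances. Section V computes the trade-off in an example, and Section VI concludes. The technical proofs are in the Appendix.

### Notation

We write $\mathbb S^N_+$ for the cone of $N\times N$ positive semidefinite matrices, $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, and $\|\cdot\|_F$ for the Frobenius norm. The componentwise product of vectors is $y\circ w$. A function of $(w_1,\dots,w_T)$ has *order* at most $k$ if it is a sum of functions that each involve at most $k$ periods.

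Let $(\Omega,\mu)$ be a finite probability space with full support, and give $\Omega^T$ the product measure. Every function on $\Omega^T$ has an orthogonal decomposition $\varphi=\sum_{\alpha\subseteq\{1,\dots,T\}}\varphi_\alpha$, where $\varphi_\alpha$ depends only on $\xi_\alpha=(\xi_t)_{t\in\alpha}$ and has mean zero in each of these coordinates [19, Ch. 8]. We use three operators, acting entrywise on vectors and matrices:

$$\Pi_k\varphi=\sum_{|\alpha|\le k}\varphi_\alpha,\qquad E_S\varphi=\sum_{\alpha\subseteq S}\varphi_\alpha,\qquad P_\tau\varphi=\sum_\alpha e^{-\tau|\alpha|}\varphi_\alpha. \tag{3}$$

The second is the conditional expectation given $\xi_S$. The third is the *noise operator*, which resamples each coordinate independently with probability $1-e^{-\tau}$. None of them creates a dependence on a new coordinate.

We write $\Sigma_k$ for the cone of sums of squares of functions of order at most $k$ on $\Omega^T$. Both $E_S$ and $P_\tau$ preserve $\Sigma_k$, because they average over ways of fixing coordinates.

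## II. Problem Description

### A. Instances

Eliminate the states from (1), and introduce a variable bounding each stage cost and a variable $v_0$ bounding their sum. With $v$ collecting these variables and the controls, the problem becomes

$$J^\star(I,\rho)=\inf\big\{v_0:\ s(w):=f+\rho Gw+Hv(w)\ge0\quad\forall w\in\mathcal W^T\big\}. \tag{4}$$

The vector $s(w)\in\mathbb R^M$ contains the *slacks at level $\rho$*. A *policy* is a map $v$ whose component $v_l$ depends only on $w_1,\dots,w_{n_l}$. Its *cost* $v_0$ is a constant. An *instance* $I$ is any choice of $T,f,G,H$ and the indices $n_l$. Infeasible problems have value $+\infty$.

Let $I$ have horizon $m$, and let $S=\{t_1<\dots<t_m\}\subseteq\{1,\dots,T\}$. The instance $I_S$ runs $I$ in the periods of $S$ and is idle otherwise. Formally, it has the same $f$ and $H$, and $Gw$ is replaced by $Gw_S$. For $l\ne0$, the decision $v_l$ may depend on all $w_t$ with $t<t_{n_l+1}$, where $t_{m+1}=T+1$. A policy for $I$ is also a policy for $I_S$, so $J^\star(I_S,\rho)\le J^\star(I,\rho)$.

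A class of instances is *closed under idle periods* if it contains every $I_S$ whenever it contains $I$. In an inventory model, an idle period has no demand, no ordering capacity and no cost. Its disturbance can also stand for one that matters elsewhere in a larger system.

### B. General Semidefinite Formulations

*Definition 1:* An *architecture of size $N$* is any map $Q:\mathcal W^T\to\mathbb S^N_+$. The functions it certifies as nonnegative form the cone

$$K(Q)=\{w\mapsto\langle\Lambda,Q(w)\rangle:\ \Lambda\in\mathbb S_+^N\}.$$

Its value $J_Q(I,\rho)$ is the infimum of the costs of policies whose slacks at level $\rho$ all belong to $K(Q)$.

This definition includes the usual construction of lifted decision rules. There, one picks features $\phi(w)$ that include $w$, and takes $v$ affine in $\phi(w)$. One encloses the range of $\phi$ in a set $\{\zeta:\exists z,\ \mathcal L(\zeta,z)\succeq0\}$, with $\mathcal L$ affine. The robust counterpart then requires each slack to equal $\lambda+\langle\Lambda,\mathcal L(\zeta,z)\rangle$ identically, with $\lambda\ge0$ and $\Lambda\succeq0$. Choosing a feasible $z(w)$ for each $w$ gives

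$$Q(w)=\operatorname{diag}\big(1,\mathcal L(\phi(w),z(w))\big).$$

Linear and second-order cone counterparts are special cases. Rules on a fixed partition have one block per cell, multiplied by the indicator of that cell. If different constraints use different matrix inequalities, $Q$ is the direct sum of the distinct ones, and $N$ is their total order.

### C. Polynomial Policies

We index the hierarchy of [12] by order as well as degree, since the order determines the growth with $T$. Let $J_{k,d}(I,\rho)$ be the optimal cost over polynomial policies of order at most $2k$ and degree at most $2d$ whose slacks have the form

$$\sigma_0(w)+\sum_{t,j}\sigma_{tj}(w)\,g_j(w_t). \tag{5}$$

Each multiplier is a sum of squares of polynomials of degree at most $d$. For $\sigma_0$, every monomial of these polynomials involves at most $k$ periods. For $\sigma_{tj}$, it involves at most $k-1$ periods other than $t$.

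If $\mathcal B$ and $\mathcal B_t$ list these monomials, then (5) describes the cone of the architecture with blocks $\mathcal B\mathcal B^\top$ and $g_j(w_t)\mathcal B_t\mathcal B_t^\top$. For fixed $k$ and $d$, its size is $O(T^k)$.

For a finite set $\Omega\subseteq\mathcal W$, let $J_k^\Omega(I,\rho)$ be the optimal cost over policies on $\Omega^T$ of order at most $2k$ with slacks in $\Sigma_k$. When $\mathcal W=[-1,1]$ and $\Omega=\{\pm1\}$, we write $J_k^\pm$. This is degree $2k$ of the hierarchy in [12], applied to the description $w_t^2=1$. Its size is also $O(T^k)$, and its policies, written as multiaffine polynomials, are feasible on the whole box. Boxes of higher dimension reduce to this case by splitting each period into $q$ periods.

## III. The Optimal Trade-Off Between Size and Performance

Fix a class $\mathcal C$ of instances. An *instance-independent method* is a sequence $\mathbf Q=(Q_T)$, with one architecture for each horizon. It may be designed with full knowledge of $\mathcal W$ and $\mathcal C$. Its *guarantee* is

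$$\gamma(\mathbf Q)=\sup\big\{\rho\in[0,1]:\ J_{\mathbf Q}(I,\rho)\le J^\star(I,1)\quad\forall I\in\mathcal C\big\} \tag{6}$$

with $\sup\emptyset=0$. Unlike a ratio of costs, this quantity remains informative when a method is infeasible at level one. Define $\gamma_{k,d}$ by (6) with $J_{k,d}$ in place of $J_{\mathbf Q}$, and let $\gamma_k=\sup_d\gamma_{k,d}$.

***Theorem 1:*** *Let $\mathcal C$ be closed under idle periods, and let $k\ge1$. Every instance-independent method of size $N_T=o(T^{k+1}/\log^{k+2}T)$ satisfies $\gamma(\mathbf Q)\le\gamma_k$. Consequently, for every real $a\ge1$,*

$$\sup\{\gamma(\mathbf Q):\ N_T=O(T^a)\}=\gamma_{\lfloor a\rfloor}.$$

Some independence from the instance is necessary, since the diagonal matrix of optimal slacks is an exact architecture of size $M$. The next theorem shows that little is needed: the architecture may know everything except which periods are active.

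***Theorem 2:*** *Let $k\ge1$ and $\varepsilon\in(0,1)$. There is a degree $d=d(\mathcal W,k,\varepsilon)$, and for all $m,M$ a constant $C=C(\mathcal W,k,\varepsilon,m,M)$, with the following property. For every $T\ge m$ and every architecture $Q$ of size $N$ on $\mathcal W^T$, all but a fraction*

$$C\,N\log^{k+2}(2N)\,/\,T^{k+1}$$

*of the $m$-element sets $S$ satisfy*

$$J_Q(I_S,\rho)\ \ge\ J_{k,d}\big(I,(1-\varepsilon)\rho\big)$$

*for all $\rho\ge0$ and all instances $I$ with horizon $m$ and $M$ constraints. If $\mathcal W=[-1,1]$, the same holds with $J_k^\pm$ in place of $J_{k,d}$.*

The proof has three ingredients.

### A. Reducing to Finitely Many Scenarios

*Lemma 1:* Let $r\in(0,1)$ and $k\ge1$. There are a finite set $\Omega\subseteq\mathcal W$, a measure $\mu$ on $\Omega$ with full support and mean zero, and a degree $d$, all depending only on $(\mathcal W,k,r)$, such that

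$$J_{k,d}(I,r\rho)\le J_k^\Omega(I,\rho)\qquad\text{for all }I\text{ and }\rho.$$

If $\mathcal W=[-1,1]$, one can take $\Omega=\{\pm1\}$.

*Proof:* See Appendix A. ∎

Since $\mu$ has mean zero, $P_\tau(G\xi)=e^{-\tau}G\xi$. Thus, if a policy $v$ has slacks $s$ at level $\rho$, then $P_\tau v$ is a policy of the same cost with slacks $P_\tau s$ at level $e^{-\tau}\rho$.

### B. Restricting an Architecture

We first normalize $Q$ by the classical maximum-determinant argument. A related rescaling appears in [20].

*Lemma 2:* Let $Q:\Omega^T\to\mathbb S_+^N$. There is a positive semidefinite matrix function $R$, of size at most $N$, with $\operatorname{Tr}R(\xi)\le1$ for all $\xi$, such that every $s\in K(Q)$ can be written as

$$s=N\langle\Lambda,R\rangle,\qquad \Lambda\succeq0,\quad\operatorname{Tr}\Lambda\le\max s.$$

*Proof:* The case $Q\equiv0$ is trivial. Otherwise, restrict all matrices to the span of their ranges. Let $\bar Q$ maximize the determinant over the convex hull of the values of $Q$. A congruence, which does not change $K(Q)$, makes $\bar Q$ the identity. First-order optimality then gives $\operatorname{Tr}Q(\xi)\le N$. If $s=\langle\Lambda,Q\rangle$, then $\operatorname{Tr}\Lambda=\langle\Lambda,\bar Q\rangle\le\max s$. Take $R=Q/N$. ∎

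The main step shows that, after smoothing, an arbitrary architecture looks like a polynomial one on most small sets of periods.

*Proposition 1:* Let $Q:\Omega^T\to\mathbb S_+^N$, $\tau>0$ and $\delta\in(0,1)$, and set $L=\lceil\log_4(N/\delta)\rceil$. All but a fraction

$$\frac{NL}{\delta^2}\left(\frac{mL}{2\tau T}\right)^{k+1} \tag{7}$$

of the $m$-element sets $S$ have the following property. For every $s\in K(Q)$, there is a function $\sigma\in\Sigma_k$ of $\xi_S$ with

$$\mathbb E\,|E_SP_\tau s-\sigma|\le4\delta\max s.$$

*Proof:* Let $\nu=\tau/L$, and let $R_0$ be the function given by Lemma 2. Define

$$F_j=P_\nu R_j,\qquad R_{j+1}=4(F_j-F_j^2).$$

The map $z\mapsto4z(1-z)$ preserves $[0,1]$, so all these matrices have eigenvalues in $[0,1]$. Iterating the identity $P_\nu R_j=F_j^2+R_{j+1}/4$ gives

$$P_\tau R_0=\sum_{j=0}^{L-1}4^{-j}P_{(L-1-j)\nu}(F_j^2)+4^{-L}R_L. \tag{8}$$

Also, $\mathbb E\operatorname{Tr}R_{j+1}\le4\,\mathbb E\operatorname{Tr}R_j$, and hence

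$$\mathbb E\|R_j\|_F^2\le\mathbb E\operatorname{Tr}R_j\le4^j. \tag{9}$$

For a set $S$, define

$$F_j^{>}=\sum_{|\alpha\cap S|>k}(F_j)_\alpha,\qquad h(S)=N\sum_{j<L}4^{-j}\,\mathbb E\|F_j^>\|_F^2.$$

If $S$ is uniformly random, then for each $\alpha$,

$$e^{-2\nu|\alpha|}\,\mathbb P(|\alpha\cap S|>k)\le e^{-2\nu|\alpha|}\frac{|\alpha|^{k+1}}{(k+1)!}\Big(\frac mT\Big)^{k+1}\le\Big(\frac m{2\nu T}\Big)^{k+1}.$$

By orthogonality and (9), the mean of $h(S)$ is at most $NL\,(m/(2\nu T))^{k+1}$. Markov's inequality gives $h(S)\le\delta^2$ outside a fraction (7) of the sets. Fix a set with this property.

Let $s\in K(Q)$ and $a=\max s$, and take $\Lambda$ from Lemma 2. By (8),

$$P_\tau s=N\sum_{j<L}4^{-j}P_{(L-1-j)\nu}\|F_j\Lambda^{1/2}\|_F^2+N4^{-L}\langle\Lambda,R_L\rangle. \tag{10}$$

The last term lies in $[0,\delta a]$. Taking expectations in (10), and using $\operatorname{Tr}\Lambda\le a$, we get respectively

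$$N\sum_j4^{-j}\,\mathbb E\|F_j\Lambda^{1/2}\|_F^2\le a,\qquad N\sum_j4^{-j}\,\mathbb E\|F_j^>\Lambda^{1/2}\|_F^2\le\delta^2a.$$

Now drop the last term of (10), and replace each $F_j$ by $F_j-F_j^>$. By the Cauchy–Schwarz inequality, the change has $L^1$ norm at most $(\delta+2\delta+\delta^2)a\le4\delta a$.

When the coordinates outside $S$ are fixed, the entries of $F_j-F_j^>$ have order at most $k$. Therefore $E_S\|(F_j-F_j^>)\Lambda^{1/2}\|_F^2\in\Sigma_k$. The operator $E_S$ contracts $L^1$ and commutes with the noise operator, which preserves $\Sigma_k$. Applying $E_S$ to the modified sum gives the required $\sigma$. ∎

### C. Restoring Feasibility

The errors in Proposition 1 are proportional to the largest value of each slack. We show that the nominal problem always has room for errors of this kind. For $r\in(0,1)$, put

$$\kappa=\min_{\omega\in\Omega}\mu(\omega),\qquad\theta=(1-r)\kappa/M.$$

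*Lemma 3:* Let $\mu$ have mean zero. Consider a finite nonempty family of policies on $\Omega^T$ with costs at most $J$ and nonnegative slacks. Let $a_i$ be the largest value of the $i$th slack in this family. Let $K$ be a convex cone containing the nonnegative constants.

Suppose that $v'$ is a policy of cost at most $J$, for an instance with the same $f$ and $H$, whose slacks at level $\rho'$ satisfy $s_i'+\theta a_i\in K$ for all $i$. Then, for some constant vector $\bar v$, the policy $rv'+(1-r)\bar v$ has cost at most $J$ and slacks in $K$ at level $r\rho'$.

*Proof:* Fix $i$, and choose a policy $v$ in the family and a point $\xi$ with $s_i(\xi)=a_i$. Let $X=\xi$ with probability $\kappa$. Otherwise, draw each $X_t$ from $(\mu-\kappa\delta_{\xi_t})/(1-\kappa)$, where $\delta_{\xi_t}$ is the point mass at $\xi_t$. Each $X_t$ has law $\mu$, so $\mathbb EX=0$. Hence $f+H\,\mathbb Ev(X)=\mathbb Es(X)$ is nonnegative, and its $i$th component is at least $\kappa a_i$.

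Let $\bar v$ be the average over $i$ of the vectors $\mathbb Ev(X)$. Then $\bar v_0\le J$ and $(1-r)(f+H\bar v)_i\ge\theta a_i$ for all $i$. The $i$th slack of the mixed policy is $rs_i'+(1-r)(f+H\bar v)_i$. This equals $r(s_i'+\theta a_i)$ plus a nonnegative constant. ∎

### D. Proofs of the Main Results

*Proof of Theorem 2:* Let $r=(1-\varepsilon)^{1/3}$ and $\tau=-\log r$. Take $\Omega,\mu,d$ from Lemma 1.

The functions of order at most $2k$ on $\Omega^m$ are spanned by products $\varphi\psi$ of $\{0,1\}$-valued functions, each of at most $k$ coordinates. These products satisfy

$$1\pm\varphi\psi=\tfrac12(\varphi\pm\psi)^2+\tfrac12(1-\varphi)^2+\tfrac12(1-\psi)^2\in\Sigma_k.$$

Expand $\Pi_{2k}e$ in a basis of such products. By equivalence of norms, there is $C_0=C_0(\Omega,\mu,k,m)\ge1$ with

$$\Pi_{2k}e+C_0\,\mathbb E|e|\in\Sigma_k\qquad\text{for all }e:\Omega^m\to\mathbb R. \tag{11}$$

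Restrict $Q$ to $\Omega^T$, and apply Proposition 1 with $\delta=\theta/(4C_0)$. The fraction (7) is bounded as claimed. Fix a set $S$ that is not exceptional.

Let $v$ be any policy for $I_S$ whose slacks $s_i$ at level $\rho$ lie in $K(Q)$, and let $a_i=\max_{\Omega^T}s_i$. Then

$$v'=\Pi_{2k}E_SP_\tau v$$

is a policy for $I$ on $\Omega^m$, of order at most $2k$ and with the same cost. Its slacks at level $r\rho$ are

$$s_i'=\Pi_{2k}E_SP_\tau s_i=\sigma_i+\Pi_{2k}e_i$$

where $\sigma_i\in\Sigma_k$ and $C_0\mathbb E|e_i|\le\theta a_i$. By (11), $s_i'+\theta a_i\in\Sigma_k$. Lemmas 1 and 3 now give

$$J_{k,d}(I,r^3\rho)\le J_k^\Omega(I,r^2\rho)\le v_0.$$

Taking the infimum over $v$ proves the claim. For $J_k^\pm$, use $\Omega=\{\pm1\}$ and $r=(1-\varepsilon)^{1/2}$, and omit the first inequality. ∎

*Proof of Theorem 1:* Let $\rho$ belong to the set in (6). Fix $\varepsilon$, and take $d$ from Theorem 2. For any $I\in\mathcal C$, the exceptional fraction is less than one when $T$ is large. Thus, for some $S$,

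$$J_{k,d}(I,(1-\varepsilon)\rho)\le J_{Q_T}(I_S,\rho)\le J^\star(I_S,1)\le J^\star(I,1).$$

Since $d$ does not depend on $I$, we get $\gamma_{k,d}\ge(1-\varepsilon)\rho$, and hence $\gamma_k\ge\gamma(\mathbf Q)$. For the last assertion, take $k=\lfloor a\rfloor$. The polynomial architectures have size $O(T^k)$, and their guarantees are at least $\gamma_{k,d}$. ∎

### E. Consequences

Under a strict feasibility condition, the comparison also holds for the relative optimality gap used in [12].

*Corollary 1:* Let $\mathcal W=[-1,1]$, and let $\mathcal C$, $k$ and $\mathbf Q$ be as in the first assertion of Theorem 1. Suppose that each $I\in\mathcal C$ has $0<J^\star(I,1)<\infty$, and $J_k^\pm(I,\rho_I)<\infty$ for some $\rho_I>1$. Then

$$\sup_{I\in\mathcal C}\frac{J_{\mathbf Q}(I,1)}{J^\star(I,1)}\ \ge\ \sup_{I\in\mathcal C}\frac{J_k^\pm(I,1)}{J^\star(I,1)}.$$

*Proof:* Let $\Gamma$ be the left side, which we may assume finite. As above, Theorem 2 gives $J_k^\pm(I,1-\varepsilon)\le\Gamma J^\star(I,1)$ for all $\varepsilon$. Mix a policy at level $1-\varepsilon$ with a fixed feasible policy at level $\rho_I$, giving the latter weight $\varepsilon/(\rho_I-1+\varepsilon)$. The mixture is feasible at level one. Let $\varepsilon\to0$. ∎

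On such a class, for example, no instance-independent method of size $O(T^{1.99})$ has a smaller worst-case gap than quadratic policies, whose size is $T+1$.

The static case concerns the *positive semidefinite rank* of a nonnegative matrix. This is the least $N$ for which its entries can be written as $\langle\Lambda_{\rm row},Q_{\rm column}\rangle$ with factors in $\mathbb S_+^N$.

*Corollary 2:* Fix $\varphi:\{0,1\}^m\to\mathbb R_+$ with $\varphi\in\Sigma_{k+1}\setminus\Sigma_k$. As $T\to\infty$, the matrix $(\varphi(\xi_S))_{|S|=m,\ \xi\in\{0,1\}^T}$ has positive semidefinite rank $O(T^{k+1})$, and at least a positive constant times $T^{k+1}/\log^{k+2}T$.

*Proof:* The upper bound follows from the SOS representation. For the lower bound, let $\mu$ be uniform. Since $\Sigma_k$ is closed, there are $\tau,\delta>0$ such that the $L^1$ distance from $P_\tau\varphi$ to $\Sigma_k$ exceeds $4\delta\max\varphi$. For any factorization, every $S$ is then exceptional in Proposition 1, so (7) is at least one. ∎

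The lower bound in [15, Theorem 1.8] is of order $(T/\log T)^{k/2}$.

## IV. Other Comparisons Between Decision Rules

### A. Basis Functions With Exact Enforcement

Some methods choose basis functions and enforce the constraints by other means, such as sampling [7]. To study the basis alone, let $\mathcal F$ be a linear space of functions on $\mathcal W^T$ containing the constants. Let $J_{\mathcal F}(I,\rho)$ be the value of (4) when every component of $v$, including the stage cost bounds, lies in $\mathcal F$. No certificate is required.

Guarantees are defined as in (6). Let $\bar\gamma_k$ be the supremum over $d$ of the guarantee of the polynomials of order at most $k$ and degree at most $d$. Each of these spaces has dimension $O(T^k)$.

***Theorem 3:*** *Let $\mathcal C$ be closed under idle periods, and let $k\ge1$. Every sequence of spaces $\mathcal F_T$ of dimension $o(T^{k+1})$ has guarantee at most $\bar\gamma_k$.*

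*Proof:* See Appendix B. The argument is a dimension count, in the spirit of the pattern matrix method [21]. ∎

### B. Comparison on a Fixed Instance

Let $\mathcal W=[-1,1]$. For $y\in\{\pm1\}^T$, the *reflection* $Q^y(w)=Q(y\circ w)$ exchanges the roles of the two endpoints in some periods.

***Theorem 4:*** *There is an absolute constant $C$ with the following property. Let $\mathcal W=[-1,1]$, let $I$ be any instance with $M$ constraints, and let $Q$ be any architecture of size $N$ for its horizon. Let $\rho\ge0$ and $\varepsilon,\eta\in(0,1/2]$, and suppose that*

$$k\ge C\varepsilon^{-3/2}\,c\log^4c,\qquad\text{where }c=\log\frac{4N^{3/2}M}{\varepsilon\sqrt\eta}.$$

*Then all but a fraction $\eta$ of the vectors $y$ satisfy*

$$J_{Q^y}(I,\rho)\ \ge\ J_k^\pm\big(I,(1-\varepsilon)\rho\big).$$

If $K(Q)$ is invariant under reflections, the inequality holds for $Q$ itself. If $Q$ is random with a reflection-invariant law, it holds with probability at least $1-\eta$.

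The proof needs a global version of Proposition 1. The exponential lower bounds for static problems that estimates of this kind yield are already known [16], [17], and we do not claim them.

*Proposition 2:* Let $R:\{\pm1\}^T\to\mathbb S_+^N$ have eigenvalues in $[0,1]$. Let $\tau\in(0,1]$ and $c\ge\max\{2,\log(1/\tau)\}$. There is a real matrix polynomial $U$ of degree $O(\tau^{-3/2}c\log^4c)$, with an absolute implied constant, such that under the uniform measure

$$\mathbb E\|P_\tau R-U^\top U\|_F^2\le Ne^{-2c}.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 4:* Let $r=(1-\varepsilon)^{1/2}$ and $\tau=-\log r$. Then $\varepsilon/2\le\tau\le1$, $\kappa=1/2$ and $\theta\ge\varepsilon/(4M)$. Take $R$ from Lemma 2 and $U$ from Proposition 2, with $C$ large enough that $\deg U\le k$. Put $\Delta=P_\tau R-U^\top U$.

Suppose that the set $Y$ of vectors violating the inequality has $\mathbb P(Y)>\eta$. For each $y\in Y$, choose a policy $v^y$ with slacks in $K(Q^y)$ and cost below $J_k^\pm(I,r^2\rho)$. Let $J$ be the largest of these costs. Let $a_i$ be the largest value of their $i$th slacks on the vertices. By Lemma 2,

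$$s_i^y(\xi)=N\langle\Lambda_i^y,R(y\circ\xi)\rangle,\qquad\operatorname{Tr}\Lambda_i^y\le a_i.$$

Set $\Lambda_i(y)=\Lambda_i^y/\mathbb P(Y)$ on $Y$, and zero elsewhere. Then $\mathbb E_y\|\Lambda_i(y)\|_F^2\le a_i^2/\eta$.

Let $v$ be the average of the policies $v^y$. The slacks of $P_\tau v$ at level $r\rho$ are

$$N\,\mathbb E_y\|U(y\circ\xi)\Lambda_i(y)^{1/2}\|_F^2+N\,\mathbb E_y\langle\Lambda_i(y),\Delta(y\circ\xi)\rangle. \tag{12}$$

The first term lies in $\Sigma_k$. With hats denoting multiaffine coefficients, the second term is $N\sum_\alpha\langle\hat\Lambda_i(\alpha),\hat\Delta(\alpha)\rangle\xi^\alpha$. By Cauchy–Schwarz and Parseval, the absolute values of its coefficients sum to at most

$$N\cdot a_i\eta^{-1/2}\cdot N^{1/2}e^{-c}\le\theta a_i.$$

Apply $\Pi_{2k}$ to the policy. This leaves the first term of (12) unchanged and deletes some monomials of the second. Each remaining monomial factors as $\xi^\beta\xi^{\beta'}$ with $|\beta|,|\beta'|\le k$, and $1\pm\xi^\beta\xi^{\beta'}=\frac12(\xi^\beta\pm\xi^{\beta'})^2$. The slacks of $\Pi_{2k}P_\tau v$ therefore satisfy $s_i'+\theta a_i\in\Sigma_k$. Lemma 3 gives $J_k^\pm(I,r^2\rho)\le J$, a contradiction. ∎

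## V. An Example With an Explicit Trade-Off

We show that every step in Theorem 1 can be strict, and that the degree in Theorem 4 cannot be much smaller.

Let $\mathcal W=\{w:1-w^2\ge0\}$. After observing $m$ disturbances, the controller must reproduce them as a mixture of extreme scenarios:

$$p_y\ge0\quad(y\in\{\pm1\}^m),\qquad\sum_yp_y=1,\qquad\sum_yp_y\,y=\rho w. \tag{13}$$

The cost is zero, and the problem is feasible at level one. Let $\mathcal C$ consist of this instance and all its versions with idle periods.

Consider the graph on the subsets of $\{1,\dots,m\}$ of size at most $k$, in which two sets are adjacent if their symmetric difference has one element. Let $\lambda_k$ be its largest adjacency eigenvalue. We claim that

$$\gamma_k=\lambda_k/m. \tag{14}$$

On functions $\varphi$ of order at most $k$, the quadratic form $\mathbb E[(y^\top\xi)\varphi(\xi)^2]$ is represented by this adjacency matrix in the basis $(y\circ\xi)^\alpha$. A certificate (5) restricts on the vertices to an element of $\Sigma_k$. Any certified solution of (13) therefore satisfies

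$$\rho m=\sum_y\mathbb E[(y^\top\xi)\,p_y(\xi)]\le\lambda_k\sum_y\mathbb Ep_y=\lambda_k.$$

Conversely, let $\varphi$ have the unit Perron eigenvector as its coefficients. It is invariant under permutations of the coordinates. Hence $p_y(\xi)=2^{-m}\varphi(y\circ\xi)^2$ solves (13) on the vertices with $\rho=\lambda_k/m$. The same policy works when idle periods are inserted, and Lemma 1 completes the proof of (14).

By the Perron–Frobenius theorem,

$$1/\sqrt m=\gamma_1<\gamma_2<\dots<\gamma_m=1.$$

Thus, on this class, the best guarantee at size $O(T^a)$ is exactly $\lambda_{\lfloor a\rfloor}/m$.

Next, consider the diagonal architecture with the $2^m$ entries $\prod_t(1+y_tw_t)/2$. Its cone is invariant under reflections, and it solves (13) at level one. The adjacency matrix above has the form $D+D^\top$, where $D$ has at most $k$ ones in each row and $m$ in each column. Hence $\lambda_k\le2\sqrt{km}$, and $J_k^\pm(I,1/2)<\infty$ requires $k\ge m/16$. Since $\log(NM)=O(m)$, the dependence of Theorem 4 on $NM$ is optimal up to the factor $\log^4c$.

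## VI. Conclusion

On classes closed under idle periods, polynomial policies realize the best worst-case guarantee available to instance-independent semidefinite formulations, at every polynomial growth rate from linear upward. For box uncertainty, they also match reflection-invariant formulations on each instance, at nearly logarithmic degree and a slightly reduced uncertainty level.

These results do not say that the guarantees $\gamma_k$ are close to one. They also do not cover features computed from the instance, such as value functions or adaptive partitions, or disturbances that are coupled across time. They show that a method with a better worst-case trade-off must use information about the instance, or structure that idle periods destroy. Whether the logarithmic factor in Theorem 1 and the factor $\log^4c$ in Theorem 4 can be removed remains open.

## Appendix

### A. From Scenarios to Polynomial Certificates

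We use the matrix version of Putinar's theorem [22]. It states that a symmetric polynomial matrix that is positive definite on a set $\{g_j\ge0\}$ with an Archimedean description equals $S_0+\sum_jg_jS_j$, where each $S_j$ has the form $Z^\top Z$ for a polynomial matrix $Z$.

*Proof of Lemma 1:* The compact set $r\operatorname{conv}\mathcal W$ lies in the interior of $\operatorname{conv}\mathcal W$. It therefore lies in the interior of $\operatorname{conv}\Omega$ for a sufficiently fine finite net $\Omega\subseteq\mathcal W$.

On that interior, the barycentric coordinates of maximum entropy are continuous and strictly positive. Subtract an affine solution of the barycentric equations, approximate the difference uniformly by a polynomial with values in their null space, and add the affine solution back. This produces polynomials $b_\omega$, positive on $\operatorname{conv}\mathcal W$, with

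$$\sum_{\omega\in\Omega}b_\omega(w)=1,\qquad\sum_{\omega\in\Omega}b_\omega(w)\,\omega=rw.$$

Set $\mu(\omega)=b_\omega(0)$. For the interval, take $b_{\pm1}(w)=(1\pm rw)/2$.

For a function $\varphi$ on $\Omega^T$, define

$$\mathcal E\varphi(w)=\sum_{\xi\in\Omega^T}\varphi(\xi)\prod_tb_{\xi_t}(w_t). \tag{15}$$

This operator preserves constants, order and nonanticipativity, and it maps nonnegative functions to functions that are nonnegative on $\mathcal W^T$. A function of order at most $j$ is mapped to a polynomial of degree at most $j\deg b$. If $v$ has slacks $s$ at level $\rho$, then $\mathcal Ev$ has slacks $\mathcal Es$ at level $r\rho$. It remains to show that $\mathcal E(\varphi^2)$ has the form (5) when $\varphi$ has order at most $k$, with $d$ independent of $T$.

Remove one element from $\Omega$. Let $\chi(\xi_t)$ be the vector of indicators of the remaining elements, and let $b'$ be the corresponding subvector of $b$. Under the law $b(w_t)$, the vector $\chi(\xi_t)$ has mean $b'(w_t)$ and covariance

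$$\Gamma(w_t)=\operatorname{diag}b'(w_t)-b'(w_t)b'(w_t)^\top.$$

This matrix is positive definite on $\mathcal W$, because every $b_\omega$ is positive there.

Write $\varphi=\Phi(\chi(\xi_1),\dots,\chi(\xi_T))$, where $\Phi$ is affine in each argument and has degree at most $k$. In the Taylor expansion of $\Phi$ about the means, terms with different sets of periods are orthogonal. Hence

$$\mathcal E(\varphi^2)=\sum_{|\alpha|\le k}(\partial_\alpha\Phi)^\top\Big(\bigotimes_{t\in\alpha}\Gamma(w_t)\Big)(\partial_\alpha\Phi). \tag{16}$$

The derivatives are evaluated at the means. Their entries are polynomials in $(w_t)_{t\notin\alpha}$, of order at most $k-|\alpha|$ and degree at most $k\deg b$.

Apply the matrix Putinar theorem to each tensor product on $\mathcal W^{|\alpha|}$, whose description is Archimedean. Up to renaming variables, there are only $k$ nonempty products, so the degrees depend only on $(\mathcal W,k,r)$. After substitution in (16), each monomial inside a square involves periods of $\alpha$ and at most $k-|\alpha|$ others. Each factor $g_j(w_t)$ has $t\in\alpha$. This is the form (5). ∎

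### B. Optimality Among Basis Functions

*Proof of Theorem 3:* Fix $r\in(0,1)$, and take $\Omega,\mu,b,\mathcal E$ from Appendix A. Let $I\in\mathcal C$ have horizon $m$ and $M$ constraints.

Restrict $\mathcal F_T$ to $\Omega^T$, and let $\psi^1,\psi^2,\dots$ be an orthonormal basis of $\{\varphi-\Pi_k\varphi:\varphi\in\mathcal F_T\}$. Put $h(S)=\sum_j\mathbb E(E_S\psi^j)^2$. A uniformly random $m$-element set contains a given $\alpha$ with probability at most $(m/T)^{|\alpha|}$. The mean of $h(S)$ is therefore at most $(m/T)^{k+1}\dim\mathcal F_T$, which tends to zero. Choose $T$ and $S$ with $h(S)\le\kappa^m\theta^2$.

Let $v$ be feasible for $I_S$ at level $\rho$, with components in $\mathcal F_T$, and let $a_i=\max_{\Omega^T}s_i$. Since $k\ge1$, the function $s_i-\Pi_ks_i$ lies in the span of the $\psi^j$. Its $L^2$ norm is at most $a_i$. By Cauchy–Schwarz, $E_S(s_i-\Pi_ks_i)$ has $L^2$ norm at most $a_i\sqrt{h(S)}$. Every point of $\Omega^m$ has mass at least $\kappa^m$, so this function is at most $\theta a_i$ in absolute value.

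Thus $v'=\Pi_kE_Sv$ is a policy for $I$ of order at most $k$, and its slacks satisfy $s_i'+\theta a_i\ge0$. Apply Lemma 3 with the cone of nonnegative functions, and then apply $\mathcal E$. The result is a polynomial policy of order at most $k$ and degree at most $k\deg b$. It is feasible at level $r^2\rho$ and has cost at most $v_0$. The degree does not depend on $I$, so we conclude as in Theorem 1 by letting $r\to1$. ∎

### C. Approximation by a Matrix Square

*Proof of Proposition 2:* We identify functions on $\{\pm1\}^T$ with multiaffine polynomials, so that $P_\nu V(\xi)=V(e^{-\nu}\xi)$. A scalar in a matrix inequality stands for that multiple of the identity.

Let $\mathcal S(\nu,B)$ be the set of functions $(P_\nu V)^\top(P_\nu V)$, where $V$ is a real matrix function with $N$ columns and $V^\top V\preceq B$ on $\{\pm1\}^T$. Stacking matrices shows that $\mathcal S(\nu,B)+\mathcal S(\nu,B')\subseteq\mathcal S(\nu,B+B')$.

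*Step 1: Doubling the smoothness.* The orthogonality used in (16) gives

$$P_h(V^\top V)=\sum_\alpha(1-e^{-2h})^{|\alpha|}(P_h\partial_\alpha V)^\top(P_h\partial_\alpha V). \tag{17}$$

Let $Z=(P_\nu V)^\top(P_\nu V)\in\mathcal S(\nu,B)$ and $h>0$. Since $\partial_\alpha P_\nu=e^{-\nu|\alpha|}P_\nu\partial_\alpha$,

$$P_hZ=\sum_\alpha u^{|\alpha|}(P_{h+\nu}\partial_\alpha V)^\top(P_{h+\nu}\partial_\alpha V),\qquad u=e^{-2\nu}(1-e^{-2h}). \tag{18}$$

For $0\le\nu'<h+\nu$, put $\pi(\nu')=u/(1-e^{-2(h+\nu-\nu')})$. The part of (18) indexed by any family $\mathcal A$ belongs to

$$\mathcal S\Big(\nu',\ B\max_{\alpha\in\mathcal A}\pi(\nu')^{|\alpha|}\Big).$$

To see this, stack the matrices $u^{|\alpha|/2}P_{h+\nu-\nu'}\partial_\alpha V$ and compare with (17) at time $h+\nu-\nu'$. Since $\pi(\nu)\le1$, noise preserves $\mathcal S(\nu,B)$.

Now take $h=\lambda\nu$ with $\lambda\ge2$. Convexity of $e^z-1$ and concavity of $1-e^{-z}$ give

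$$\pi(0)=\frac{e^{2h}-1}{e^{2(h+\nu)}-1}\le\frac\lambda{\lambda+1}\le e^{-1/(\lambda+1)},\qquad\pi(2\nu)\le\frac\lambda{\lambda-1}\le e^{1/(\lambda-1)}.$$

For any real $n\ge0$, splitting (18) into $|\alpha|\le n$ and $|\alpha|>n$ yields

$$P_{\lambda\nu}Z=Z'+R',\qquad Z'\in\mathcal S(2\nu,Be^{n/(\lambda-1)}),\quad0\preceq R'\preceq Be^{-n/(\lambda+1)}. \tag{19}$$

*Step 2: Doubling the accuracy.* Let $L=\lceil\log_2c\rceil$ and $\lambda=L+1$. For $0\le i\le L$, define

$$\nu_i=\frac{2^{i-L}\tau}{2+\lambda L},\qquad\tau_i=(2+\lambda i)\nu_i,\qquad c_i=(2^i+1)\log4.$$

Also set $\beta_0=\log2$ and

$$\beta_{i+1}=\log2+\beta_i+\frac{\lambda+1}{\lambda-1}(\beta_i+c_i).$$

We claim that every function $R$ with $0\preceq R\preceq1$ satisfies

$$P_{\tau_i}R=Z+R',\qquad Z\in\mathcal S(\nu_i,e^{\beta_i}),\quad0\preceq R'\preceq e^{-c_i}. \tag{20}$$

For $i=0$, this is (8) with two steps of length $\nu_0$, since each $F_j^2$ lies in $\mathcal S(\nu_0,1)$.

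Given (20), apply (19) with $n=(\lambda+1)(\beta_i+c_i)$. This writes $P_{\tau_i+\lambda\nu_i}R$ as an element of $\mathcal S(\nu_{i+1},e^{\beta_{i+1}}/2)$ plus a remainder between $0$ and $2e^{-c_i}$, where $2e^{-c_i}\le1$. Apply the same decomposition to the rescaled remainder. The total noise time is $2(\tau_i+\lambda\nu_i)=\tau_{i+1}$. The two square parts add to an element of $\mathcal S(\nu_{i+1},e^{\beta_{i+1}})$, and the new remainder is at most $4e^{-2c_i}=e^{-c_{i+1}}$. This proves the claim.

The recursion gives $2^{-i-1}\beta_{i+1}\le(1+1/L)2^{-i}\beta_i+O(1)$, so $\beta_L=O(c\log c)$. Put $\nu=\nu_L$, which is of order $\tau/\log^2c$. We have obtained

$$P_\tau R=F^\top F+R',\qquad F=P_\nu V,\quad V^\top V\preceq e^{\beta_L},\quad0\preceq R'\preceq e^{-c}/4. \tag{21}$$

*Step 3: Approximating $F$ in the fourth norm.* For complex matrix functions, let $\|V\|_4=(\mathbb E\operatorname{Tr}(V^*V)^2)^{1/4}$. We use a matrix form of Weissler's inequality [23], followed by a conformal map as in [24]. The inequality is

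$$\|V(z\,\cdot)\|_4\le\|V\|_4\qquad\text{if }z\in\mathbb C,\quad|1-z^2|\le2(1-|z|^2). \tag{22}$$

It suffices to scale one coordinate at a time. For complex matrices $X,Y$ and a uniform sign $\xi$,

$$\|X+z\xi Y\|_4^4=\|X^*X\|_F^2+|z|^4\|Y^*Y\|_F^2+2|z|^2p+2\operatorname{Re}(z^2p')$$

where $p=\|X^*Y\|_F^2+\|YX^*\|_F^2$ and $p'=\operatorname{Tr}\big((X^*Y)^2\big)=\operatorname{Tr}\big((YX^*)^2\big)$. We have $|p'|\le p/2$. The value at $1$ therefore exceeds the value at $z$ by at least $p\,(2(1-|z|^2)-|1-z^2|)\ge0$. This proves (22).

For $|z|<1$, the condition in (22) is equivalent to $|\arg\frac{1+z}{1-z}|\le\pi/3$. Define $\psi$ on the unit disk by

$$\frac{1+\psi(\zeta)}{1-\psi(\zeta)}=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2/3}.$$

It maps the disk into this region, vanishes at zero, and has real Taylor coefficients. Hence

$$V(\psi(\zeta)\xi)=\sum_{n\ge0}\zeta^nU_n(\xi)$$

where $U_n$ is real and has degree at most $n$. Cauchy's estimate gives $\|U_n\|_4\le\|V\|_4\le N^{1/4}e^{\beta_L/2}$.

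The point $\zeta_0\in(0,1)$ with $\psi(\zeta_0)=e^{-\nu}$ satisfies

$$1-\zeta_0\ge\tanh(\nu/2)^{3/2}\ge(\nu/3)^{3/2}=:\ell.$$

For $U=\sum_{n\le k}\zeta_0^nU_n$, we obtain

$$\|F-U\|_4\le N^{1/4}e^{\beta_L/2}\,e^{-\ell k}/\ell\le N^{1/4}e^{-c}/6$$

as soon as $k\ge\ell^{-1}\big(\beta_L/2+c+\log(6/\ell)\big)$. This threshold is $O(\tau^{-3/2}c\log^4c)$.

Finally, (21) gives $F^\top F\preceq1$, so $\|F\|_4\le N^{1/4}$. By Hölder's inequality for Schatten norms,

$$\big(\mathbb E\|P_\tau R-U^\top U\|_F^2\big)^{1/2}\le\tfrac14N^{1/2}e^{-c}+2\|F\|_4\|F-U\|_4+\|F-U\|_4^2\le N^{1/2}e^{-c}.$$

This completes the proof. ∎
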